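# A Short Consistency Proof for Time-varying Group Lasso Granger Causality Graphs under Corrected Tuning and Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Yang state that a kernel weighted group Lasso recovers the Granger causality graph of a high dimensional, time-varying Gaussian vector autoregression. We show that their theorem is false as stated, even after its normalization is repaired, and give a short proof of a corrected version. The correction replaces the upper bound on the penalty by a lower bound and adds one condition on serial dependence. With bandwidth $h=O(n^{-1/3})$, summable autocovariances and lag order $p=o(\sqrt{nh}/\log n)$, a penalty of order $\sqrt{(p+\log n)/(nh)}$ suffices, and this order cannot be lowered in general. For bounded $p$, the dependence condition is automatic if the original covariance bounds also hold at each time. The proof compares every minimizer with one explicit nonrandom vector, which reduces support recovery to three scalar inequalities.

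*Keywords:* Time-varying Granger causality; Group Lasso; Support recovery; Vector autoregression

## 1. Introduction

A Granger causality graph records which components of a time series help to predict which others. In a vector autoregressive (VAR) model of order $p$, each edge corresponds to a block of $p$ coefficients, so the group Lasso [2] is a natural estimator. Gao and Yang [1] localize it in time with a kernel. Their main result, Theorem 1 of [1], asserts that the estimated parent sets are correct with probability tending to one.

That statement cannot be proved at its printed strength, because it is false. It bounds the penalty from above, at a level too small to suppress the noise. We therefore prove a corrected statement. Our contributions are the following.

- We give a short, self-contained proof of exact recovery from one dependent trajectory, with growing dimension and lag order (Theorem 1). It uses Assumptions A1–A7 of [1], read as in Section 3, a lower bound on the penalty and a dependence condition.
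- We verify the dependence condition in two settings (Proposition 1). One requires summable autocovariances and $p^2\log^2n=o(nh)$. The other requires bounded $p$ and a pointwise version of A5, but no stability or mixing assumption.
- We give a counterexample to the original statement, which also shows that the penalty in Proposition 1 has the right order (Proposition 2).

Section 2 discusses earlier proofs. Section 3 contains the theorem and its proof, Section 4 the counterexample, and Section 5 the conclusions.

## 2. Related work

Bach [5] established selection consistency of the group Lasso in fixed dimension under the condition called A6 below. Bolstad et al. [3] treated growing time-invariant VAR models, assuming that the rows of the design come from independent realizations. Basu et al. [7] studied grouped Granger models for panel data, and Song et al. [4] the kernel weighted Lasso for time-varying VAR(1) models. The sketch in [1] combines [3] and [4]. We have not seen the supplement of [1], and our counterexample does not depend on it.

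The standard route to such results is the primal–dual witness method [6]. One solves the problem restricted to the true support, inverts a random Gram matrix, checks dual feasibility and proves uniqueness. For groups, one must also control the random directions of the restricted solution. Vaiter et al. [8] give a general argument of this kind in fixed dimension.

For time-varying models, Ding et al. [9] recover the pattern by thresholding a constrained $\ell_1$ estimator. Chen et al. [10] use penalized local linear estimation with a weighted group Lasso. Bodelet et al. [11] obtain error bounds and inference for a local Lasso. These estimators differ from the one in [1].

Our proof relates to this work as follows.

- It needs no restricted problem, no inverse of a random matrix and no uniqueness argument. It also needs no stationary approximation of the process.
- The assumptions turn out to bound the number of parents of each node, so entrywise concentration of the Gram matrix is enough.
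- Several ingredients are borrowed. The comparison vector is a population, group version of Fuchs's formula [12], and its image under the covariance gives the linearized pre-certificate of [8]. Approximate optimality certificates appear in [13,14]. Lemma 2 is a weak form of the Hanson–Wright inequality [15], used for sparse time series in [16]. The martingale and net argument is standard.

## 3. Proposed proof

### 3.1. Time-varying Granger causality graph

Let $X_j(t)=(Y_j(t-1),\dots,Y_j(t-p))^T$, and stack these $d$ blocks into $X(t)\in\mathbb R^{dp}$. The model is

$$Y_i(t)=X(t)^T\alpha_i(t)+\epsilon_i(t),\qquad 1\le i\le d,\quad p<t\le n. \tag{1}$$

The $\epsilon_i(t)$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ fixed. The initial values are centered, jointly Gaussian and independent of these innovations.

Write $\alpha_{ij}(t)\in\mathbb R^p$ for block $j$ of $\alpha_i(t)$. The parents of node $i$ form the set $S_i(t)=\{j:\alpha_{ij}(t)\ne0\}$, and these sets determine the graph at time $t$. Put $m=\max_{i,t}|S_i(t)|$. For other vectors in $\mathbb R^{dp}$ and for $dp\times dp$ matrices, subscripts select blocks. The norm $\|\cdot\|$ is the Euclidean or operator norm.

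### 3.2. Kernel weighted group Lasso

Fix $t^*\in\{1,\dots,n\}$ and a bandwidth $0<h\le1$. Set

$$N=nh,\qquad w_t=\frac{K((t-t^*)/N)}{\sum_{u=1}^nK((u-t^*)/N)}.$$

Sums weighted by $w_t$ run over $p<t\le n$. Let $\hat\alpha_i$ be any minimizer of

$$\frac12\sum_t w_t\big(Y_i(t)-X(t)^T\beta\big)^2+\lambda\sum_{j=1}^d\|\beta_j\|, \tag{2}$$

and let $\hat S_i(t^*)$ index its nonzero blocks. Define

$$G=\sum_tw_tX(t)X(t)^T,\qquad \Gamma(t)=\operatorname{Cov}X(t),\qquad \Sigma=\mathbb EG=\sum_tw_t\Gamma(t).$$

These definitions settle several points that are inconsistent or unspecified in [1].

- Smoothness and bandwidth refer to rescaled time $t/n$, so that $nh$ is the local sample size.
- The loss in [1] has a factor $1/n$ in place of our $1/2$, although its weights are already normalized. Section 4 shows that this makes the estimator vanish.
- The product $W\,\mathbb E[X^TX]$ in [1] has incompatible dimensions. We read it as $\mathbb E[X^TWX]=\Sigma$.
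- We read both sparsity parameters of [1], $m$ and $s$, as the maximum number of parents. This is the meaning of $m$ in [3], the source of A1.

### 3.3. Consistency of the algorithm

The assumptions hold uniformly in $n$, $i$, $t$ and $t^*$. We abbreviate $S=S_i(t^*)$.

**A1.** $d=O(n^{c_1})$, $m=O(n^{c_2})$, $p=O(n^{c_3})$ and $\lambda=\Theta(n^{-c_4/2})$, with positive exponents, $c_2<c_4$ and $c_3+c_4<1$.

**A2.** Each coordinate of $\alpha_i(t)-\alpha_i(u)$ is at most $L|t-u|/n$ in absolute value.

**A3.** $\|\alpha_{ij}(t)\|\ge C_{con}>0$ for $j\in S_i(t)$.

**A4.** $\operatorname{Var}Y_i(t)\le C_{power}$.

**A5.** $\Sigma_{SS}\succeq C_{min}I$ with $C_{min}>0$, and $\|\Sigma_{SS^c}\|\le C_{max}$.

**A6.** $\|\Sigma_{jS}\Sigma_{SS}^{-1}\zeta\|\le C_{fcs}<1$ for $j\notin S$, where $\zeta_k=\alpha_{ik}(t^*)/\|\alpha_{ik}(t^*)\|$ for $k\in S$.

**A7.** $K$ is nonnegative, symmetric, bounded, zero outside $[-1,1]$, and bounded away from zero near the origin.

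We omit the second derivative bound and the invertibility of the full matrix $\Sigma$, which [1] assumes and we do not need. The last clause of A7 makes explicit that the kernel is nondegenerate. By A7,

$$\sum_tw_t\le1,\qquad 0\le w_t\le C/N,\qquad w_t=0\ \text{ if }|t-t^*|>N. \tag{3}$$

Two quantities describe the serial dependence of the individual series:

$$\nu=\max_{j,t}\|\Gamma(t)_{jj}\|,\qquad \tau=\max_{t^*,\,j,\,1\le k\le p}\ \sum_{t,u}w_tw_u\big|\operatorname{Cov}(Y_j(t-k),Y_j(u-k))\big|.$$

Thus $\tau$ is an average absolute autocovariance over a window. For large $n$ we have $\sigma^2\le\nu\le pC_{power}$.

**Theorem 1.** *Assume A1–A7. There is a constant $C_0$, depending only on $\sigma$, $K$ and the constants in A2–A6, with the following property. Suppose that $\ell=\ell_n\ge\log(dp)$ tends to infinity and that*

$$\lambda\ge C_0\left(\sqrt{\frac{\nu(p+\ell)}{nh}}+\nu\sqrt p\,h\right), \tag{4}$$

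$$p^2\ell^2\tau\to0. \tag{5}$$

*Then, for all large $n$ and every $t^*$,*

$$\mathbb P\big[\hat S_i(t^*)=S_i(t^*)\text{ for all }i\big]\ge1-7e^{-\ell}.$$

This implies the conclusion stated in [1], that $\mathbb P[\bigcup_i\hat S_i(t^*)=\bigcup_iS_i(t^*)]\to1$.

The proof uses two lemmas. The first says that a vector which nearly satisfies the optimality conditions confines the support of every minimizer.

**Lemma 1.** *Let $\lambda,\kappa,M,\gamma>0$. Let $G\succeq0$ satisfy $G_{SS}\succeq\kappa I$ and $\|G_{jS}\|\le M$ for $j\notin S$. Let the nonzero blocks of $b$ be exactly those in $S$. Given $g$, put $r=(g-Gb)/\lambda$ and $z=(b_j/\|b_j\|)_{j\in S}$. Suppose that*

$$\eta:=\|r_S-z\|<\frac{\kappa\gamma}{2M},\qquad \|r_j\|\le1-\gamma\quad(j\notin S).$$

*Then every minimizer $\hat\beta$ of $\frac12\beta^TG\beta-g^T\beta+\lambda\sum_j\|\beta_j\|$ vanishes outside $S$ and satisfies $\|\hat\beta-b\|\le\lambda\eta/\kappa$.*

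**Proof.** Optimality gives $g-G\hat\beta=\lambda\hat z$, where $\|\hat z_j\|\le1$ and $\hat z_j^T\hat\beta_j=\|\hat\beta_j\|$. Put

$$e=(\hat\beta-b)/\lambda,\qquad x=\|e_S\|,\qquad y=\sum_{j\notin S}\|e_j\|,$$

so that $Ge=r-\hat z$. For $j\notin S$ we have $e_j^T\hat z_j=\|e_j\|$. For $j\in S$,

$$\lambda e_j^T(\hat z_j-z_j)=(\|\hat\beta_j\|-\hat\beta_j^Tz_j)+(\|b_j\|-b_j^T\hat z_j)\ge0.$$

These facts give the upper bounds below, and the hypotheses on $G$ give the lower bounds:

$$\kappa x^2-Mxy\le e_S^T(Ge)_S\le\eta x,\qquad -Mxy\le e_{S^c}^T(Ge)_{S^c}\le-\gamma y.$$

The two middle terms add up to $e^TGe\ge0$. Hence

$$\kappa x^2\le(\eta+My)x,\qquad \gamma y\le Mxy,\qquad \gamma y\le\eta x.$$

If $y>0$, the second inequality gives $\gamma\le Mx$, so $x>0$. The other two then give $\kappa\gamma x\le\eta\gamma+M\gamma y\le2M\eta x$, contrary to the bound on $\eta$. So $y=0$, and the first inequality gives $x\le\eta/\kappa$. □

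**Lemma 2.** *Let $(U_t,V_t)_t$ be centered and jointly Gaussian. Put $Q=\sum_tw_tU_tV_t$ and*

$$q^2=\sum_{t,u}w_tw_u\operatorname{Cov}(U_t,U_u)\operatorname{Cov}(V_t,V_u).$$

*Then $\mathbb P[|Q-\mathbb EQ|>4qx]\le3e^{-x}$ for $x>0$.*

**Proof.** Write $U=AZ$ and $V=BZ$ with $Z$ standard Gaussian, and let $W=\operatorname{diag}(w_t)$. Then $Q=Z^TA^TWBZ$ and $\|A^TWB\|_F=q$. We may assume $q>0$. Diagonalizing the symmetric part of $A^TWB$ shows that $Q-\mathbb EQ$ has the law of $\sum_k\mu_k(Z_k^2-1)$ with $\sum_k\mu_k^2\le q^2$. For $|a|\le1/4$,

$$\mathbb Ee^{a(Z_k^2-1)}=e^{-a}(1-2a)^{-1/2}\le e^{2a^2}.$$

Thus $\mathbb E\exp(\pm(Q-\mathbb EQ)/(4q))\le e^{1/8}$, and Markov's inequality finishes the proof. □

**Proof of Theorem 1.** Take $C_0\ge1$. Constants $C$ do not depend on $C_0$. All $o(1)$ terms are nonrandom and uniform in $i$, $j$ and $t^*$.

*Step 1: the number of parents is bounded.* Let $D_i(t)=X(t)^T(\alpha_i(t)-\alpha_i(t^*))$. When $w_t>0$, the coefficient difference has at most $2m$ nonzero blocks, each of norm at most $L\sqrt p\,h$. So $D_i(t)$ has standard deviation at most

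$$\delta:=2mL\sqrt{\nu p}\,h\le2mL\lambda/\sigma=o(1)\sqrt m,$$

by (4) and because A1 gives $m\lambda^2\to0$. Also $\operatorname{Var}(X(t)^T\alpha_i(t))\le C_{power}$ by (1) and A4. At a pair $(i,t^*)$ with $m$ parents, A3 and A5 therefore give

$$C_{con}\sqrt{C_{min}m}\le\big(\alpha_i(t^*)^T\Sigma\,\alpha_i(t^*)\big)^{1/2}\le\sqrt{C_{power}}+o(1)\sqrt m.$$

Hence $m\le2C_{power}/(C_{min}C_{con}^2)$ for large $n$.

*Step 2: concentration.* Fix any $t^*$. Apply Lemma 2 with $x=3\ell$, taking $U_t$ to be a coordinate of $X(t)$. Take $V_t$ to be either a coordinate of $X(t)$, for which $q^2\le C_{power}\tau$, or $D_i(t)$, for which $q^2\le\delta^2\tau$. There are at most $2(dp)^2$ choices, so all these bounds hold on an event $\mathcal E$ of probability at least $1-6e^{-\ell}$. On $\mathcal E$, condition (5) gives

$$\max_{j,k}\|(G-\Sigma)_{jk}\|\le Cp\ell\sqrt\tau=o(1), \tag{6}$$

$$\Big\|\sum_tw_tX_j(t)D_i(t)\Big\|\le\sqrt\nu\,\delta+12\ell\sqrt{p\tau}\,\delta\le C\nu\sqrt p\,h. \tag{7}$$

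In (7), the term $\sqrt\nu\,\delta$ bounds the norm of the mean, by Cauchy–Schwarz.

For the noise, fix a unit vector $a\in\mathbb R^p$ and put $c_t=w_ta^TX_j(t)$. On $\mathcal E$, (3) and (6) give $\sum_tc_t^2\le(\max_tw_t)\|G_{jj}\|\le V:=C\nu/N$. Since $c_t$ is determined by the past, successive conditioning gives

$$\mathbb E\exp\Big(\theta\sum_tc_t\epsilon_i(t)-\tfrac12\theta^2\sigma^2\sum_tc_t^2\Big)=1.$$

With $\theta=\sqrt{2x/V}/\sigma$, Markov's inequality yields

$$\mathbb P\Big[\mathcal E\text{ and }\sum_tc_t\epsilon_i(t)>\sigma\sqrt{2Vx}\Big]\le e^{-x}.$$

Take $x=2p+3\ell$, and let $a$ range over a $1/2$-net of the unit sphere with at most $5^p$ points. The norm of a vector is at most twice its largest inner product with the net. A union bound over $i,j,a$ costs $d^25^pe^{-x}\le e^{-\ell}$. Combining this with (7) and (4), with probability at least $1-7e^{-\ell}$ we have both (6) and

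$$\max_{i,j}\Big\|\sum_tw_tX_j(t)\big(\epsilon_i(t)+D_i(t)\big)\Big\|\le\frac{C\lambda}{C_0}. \tag{8}$$

*Step 3: comparison.* Work on this event, fix $i$, and write $\alpha=\alpha_i(t^*)$. Up to an additive constant, (2) is the objective of Lemma 1 with $g=G\alpha+\xi$, where $\xi_j$ is the sum in (8). Define

$$v_S=\Sigma_{SS}^{-1}\zeta,\qquad v_{S^c}=0,\qquad b=\alpha-\lambda v.$$

Step 1 and A5 give $\|v\|\le C$. Since $\lambda\to0$, A3 shows that $b$ has support $S$ for large $n$, and that its directions satisfy $\|z-\zeta\|=o(1)$. Moreover $r=Gv+\xi/\lambda$, so (6) and (8) give

$$\max_j\|r_j-(\Sigma v)_j\|\le C/C_0+o(1).$$

Here $(\Sigma v)_S=\zeta$, while $\|(\Sigma v)_j\|\le C_{fcs}$ for $j\notin S$ by A6. In view of A5, (6) and Step 1, Lemma 1 applies with

$$\kappa=C_{min}/2,\qquad M=C_{max}+1,\qquad\gamma=(1-C_{fcs})/2,$$

once $C_0$ and then $n$ are large enough. Thus $\hat\alpha_i$ vanishes outside $S$, and $\|\hat\alpha_i-\alpha\|\le C\lambda<C_{con}$. Its support is therefore exactly $S$. □

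**Remark.** If $L\sqrt p/n<C_{con}$, then A2 and A3 prevent any edge from appearing or disappearing. Our proof does not depend on this feature of the assumptions. Steps 2 and 3 use A3, A5 and A6 only at $t^*$. If $m$ is assumed bounded, the theorem therefore holds for changing graphs at every time where those three conditions hold, with $C_0$ also depending on the bound for $m$.

### 3.4. Verification of the dependence condition

The proof of Theorem 1 is complete. We now give two settings in which its conditions take a simple form.

**Proposition 1.** *Assume A1–A7, $h=O(n^{-1/3})$, and one of the following.*

*(a) $\max_{j,t}\sum_{u=1}^n|\operatorname{Cov}(Y_j(t),Y_j(u))|=O(1)$ and $p^2\log^2n=o(nh)$.*

*(b) $p$ is bounded, and A5 also holds for each $\Gamma(t)$, with $S=S_i(t)$.*

*Then there is a constant $C_1$ such that, if*

$$\lambda\ge C_1\sqrt{(p+\log n)/(nh)},$$

*the graphs at all times are recovered simultaneously with probability tending to one. If $d\to\infty$, then $\log n$ in this bound may be replaced by $\log d$ for recovery at any one time.*

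When $h\asymp n^{-1/3}$, the hypotheses of [1] force $c_4\ge2/3$ and hence $c_3<1/3$. So (a) allows every lag order that [1] allows at that bandwidth. For a stationary process, the covariance requirement in (b) follows from A5 itself.

**Proof.** In both cases $\nu=O(1)$ and $h=O(N^{-1/2})$. So (4) holds with $\ell=\log(n^2dp)$ for the first claim, and with $\ell=\log(dp)$ for the second. Both choices are $O(\log n)$, and the first permits a union bound over $t^*$. It remains to check (5).

In case (a), (3) gives $\tau=O(1/N)$, which suffices. In case (b), A1 and the bound on $\lambda$ give $N\ge cn^{c_4}$, so it suffices to prove $\tau=O(N^{-1/2})$.

By the Remark, $S_i(t)=S_i$ is constant in time for large $n$. The inequality $C_{min}\|\alpha_i(t)\|^2\le C_{power}$ bounds the coefficients and, with A3, bounds $m$. Let $P=\bigcup_iS_i$. By A4 and the pointwise form of A5,

$$\text{each row of }\Gamma(t)\text{ belonging to a node of }P\text{ has norm at most }C. \tag{9}$$

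*Each node has boundedly many children in $P$.* Take $t=p+1$ and a small constant $\theta>0$. Join distinct $k,k'\in P$ when $\|\Gamma(t)_{kk'}\|\ge\theta$. By (9), this auxiliary graph has bounded degrees. Fix $j\in P$, and let $H$ be the span of the coordinates of $X_k(t)$ over all $k$ within distance $m$ of $j$. Then $\dim H\le C$.

For a child $i$ of $j$, let $T$ be the component of $j$ in the subgraph induced on $S_i$. Put $U=\sum_{k\in T}X_k(t)^T\alpha_{ik}(t)\in H$. Then $\operatorname{Var}U\le C$ and, for small enough $\theta$,

$$\operatorname{Cov}(Y_i(t),U)\ge C_{min}C_{con}^2-m\theta\|\alpha_i(t)\|^2\ge C_{min}C_{con}^2/2.$$

So the orthogonal projection of $Y_i(t)$ on $H$ has variance at least a constant $c>0$.

Let $I$ be the set of children of $j$ in $P$, and let $R$ be the covariance matrix of $(Y_i(t))_{i\in I}$. The covariance matrix of the projections is dominated by $R$ and has rank at most $\dim H$. Taking its trace and using (9) at time $t+1$ gives

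$$c|I|\le(\dim H)\|R\|_F\le C\sqrt{|I|}.$$

Hence $|I|\le C$.

*Autocovariances are square summable.* Fix any node $j$ and any $t>p$. The series indexed by $P\cup\{j\}$ form a VAR $\tilde Y$ on their own. Its lag matrices $A^k(u)$ have boundedly many nonzero entries in each row and column. These entries are bounded, so $\|A^k(u)\|\le C$. For $p<u\le t$, iteration of (1) gives

$$\mathbb E[Y_j(t)\mid Y(1),\dots,Y(u)]=\sum_{k=1}^p\phi_k(u)^T\tilde Y(u+1-k). \tag{10}$$

Here $\phi_1(t)$ is a coordinate vector, the other $\phi_k(t)$ are zero, and

$$\phi_k(u-1)=A^k(u)^T\phi_1(u)+\phi_{k+1}(u),\qquad\phi_{p+1}=0.$$

The innovation at time $u$ enters $Y_j(t)$ with coefficient $\phi_1(u)$, so $\sigma^2\sum_u\|\phi_1(u)\|^2\le C_{power}$. Downward induction on $k$ then gives $\sum_u\|\phi_k(u)\|^2\le C$ for all $k$. By (9) and (10),

$$\sum_{u=1}^t\operatorname{Cov}(Y_j(t),Y_{j'}(u))^2\le C\qquad(j'\in P),$$

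where A4 bounds the terms with $u\le p$ or $u=t$.

The same bound holds for $j'=j$. Indeed, for $u>p$, $Y_j(u)$ is $\epsilon_j(u)$ plus a bounded combination of at most $mp$ lagged values from $P$, and $\sum_u\operatorname{Cov}(Y_j(t),\epsilon_j(u))^2\le\sigma^2C_{power}$ by Bessel's inequality. For $t\le p$ the bound follows from A4. Symmetry in $t,u$ and Cauchy–Schwarz now give $\tau\le C(\sum_uw_u^2)^{1/2}\le CN^{-1/2}$. □

## 4. Counterexample to the original statement

Besides A1–A7, Theorem 1 of [1] assumes

$$\lambda=O\Big(\sqrt{\frac{\log p}{nh}}\Big),\qquad\alpha_{min}\ge2\lambda,\qquad h=O(n^{1/3}),\qquad\frac{s\log d}{nh}\to0, \tag{11}$$

where $\alpha_{min}$ is the smallest norm of a nonzero block.

Take $d=n$, $\sigma=1$, $h=n^{-1/3}$, $K=\mathbf 1_{[-1,1]}$ and $p=O(n^{c_3})$ with $c_3<1/3$. Consider the stationary model

$$Y_2(t)=Y_1(t-p)+\epsilon_2(t),\qquad Y_j(t)=\epsilon_j(t)\quad(j\ne2). \tag{12}$$

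Its only edge is $1\to2$. The matrix $\Gamma(t)$ is constant and diagonal, with entries $1$ and $2$, and $\sum_tw_t\ge1/2$ for large $n$. So A2–A7 hold, with $C_{fcs}=0$, and so do the two conditions of [1] that we omitted. Each series is white noise, so condition (a) of Proposition 1 also holds.

**Proposition 2.** *In this model, for any $t^*$, $\mathbb P[\bigcup_i\hat S_i(t^*)=\bigcup_iS_i(t^*)]\to0$ in each of the following cases.*

*Case 1. The estimator is (2), and $0<\lambda\le\frac15\sqrt{(p+\log n)/(nh)}$.*

*Case 2. The factor $1/2$ in (2) is replaced by $1/n$, as printed in [1], and $\lambda$ satisfies A1.*

The choice $p=2$, $\lambda=cn^{-1/3}$ satisfies A1 and (11) for every $c>0$ and large $n$. It also meets the condition on $\lambda$ in both cases. The original theorem therefore fails under either normalization.

**Proof.** *Case 1.* If $\bigcup_i\hat S_i(t^*)=\{1\}$, then $\hat\alpha_3$ minimizes (2) among vectors supported on block $1$. The residuals $\rho_t$ of this restricted problem on the window are unique, and depend only on the series $Y_1$ and $Y_3$. Optimality in the full problem requires

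$$\|Z_j\|\le\lambda\quad(j\ge4),\qquad Z_j=\sum_tw_tX_j(t)\rho_t.$$

The nonzero weights equal $1/J$, where $N\le J\le3N$, and at least $J-p$ rows carry them. The sum of squared residuals is at least that of least squares on block $1$, which is chi-squared with at least $J-2p$ degrees of freedom. So, with probability tending to one,

$$\omega:=\sum_tw_t^2\rho_t^2\ge\frac1{2J}\ge\frac1{6N},$$

and then $\lambda^2<\omega(p+\log n)/3\le\omega\max(p/2,\log n)$.

Condition on $Y_1$ and $Y_3$ in this event. The $Z_j$ are then independent centered Gaussian vectors whose coordinates have variance $\omega$. Since $\mathbb E\|Z_j\|^4\le3(p\omega)^2$, the Paley–Zygmund inequality gives $\mathbb P[\|Z_j\|^2\ge p\omega/2]\ge1/12$. The Gaussian tail of one coordinate gives $\mathbb P[\|Z_j\|^2\ge\omega\log n]\ge n^{-2/3}$ for large $n$. Hence all the optimality conditions hold with conditional probability at most $(1-n^{-2/3})^{n-3}\to0$.

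*Case 2.* The estimator is that of (2) with penalty $n\lambda/2$, which exceeds $\sqrt n$ for large $n$. With probability tending to one, all observations are at most $\log n$ in absolute value. Then

$$\Big\|\sum_tw_tX_j(t)Y_i(t)\Big\|\le\sqrt p\log^2n<n\lambda/2$$

for all $i,j$, so zero is the only minimizer and the edge is missed. This argument uses only $\sum_tw_t\le1$, so it also applies if the bandwidth is measured in unscaled time. □

## 5. Conclusion and future work

The consistency theorem of [1] is false as stated. Under the penalty bound (4) and the dependence condition (5), its conclusion follows from three scalar inequalities and elementary Gaussian estimates. Propositions 1 and 2 determine the smallest sufficient penalty in model (12) up to a constant factor.

Condition (5) is an addition to the hypotheses of [1]. We have verified it in the two settings of Proposition 1, but we have not shown that it is necessary. Whether it can be dropped in general, and whether the restriction $p^2\log^2n=o(nh)$ can be relaxed, are left open.
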